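# Exact Asymptotics for Approximating Convolutional Neural Networks by Volterra Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhou, Qiu and Zhao argued that most convolutional neural networks can be put in the form of Volterra convolutions, and asked which order is needed for a given accuracy. We answer this question asymptotically, uniformly in the number of channels and the kernel sizes. For networks with $L$ ReLU layers, kernels of $\ell_1$-norm at most one and inputs bounded by one, the worst-case error of the best order-$n$ Volterra convolution is
$$(1+o(1))\,\frac{\beta}{2n}\left(\frac{\log\log n}{\pi}\right)^{L-1},$$
where $\beta=0.2801\ldots$ is Bernstein's constant. For tanh and sigmoid networks the error decays geometrically at every depth, and we determine the exact ratio. We also give error bounds for networks with residual connections, max pooling and layer normalization.

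## 1. Introduction

A deep convolutional neural network is a long composition of simple maps, and this makes it hard to study as a whole. A Volterra convolution
$$\sum_{k=0}^{n}\mathbf H_k*\mathbf x^k$$
has no layers. It is a time-invariant polynomial in the input signal $\mathbf x$, and its kernels can be examined one at a time. The usefulness of replacing a network by such a polynomial depends on the order $n$ that is required.

Boyd and Chua (1985) proved that time-invariant operators with fading memory can be approximated by Volterra convolutions of some finite order. The main theorem of Li et al. (2021) says that most convolutional networks have a Volterra form. They expand each activation in a Taylor series and compose the layers, so the orders multiply. This gives no error bound, and it is limited to inputs for which the series converge. They list the relation between order and accuracy as a question for future work.

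Quantitative bounds have come from learning theory. Let the network have $L$ activation layers and bounded weights, and let $\varepsilon$ be the uniform error. Goel et al. (2017) replace each activation by a polynomial. This gives degree $O(\varepsilon^{-L})$ for ReLU and $O(\log^L(1/\varepsilon))$ for sigmoid activations. Chandrasekaran et al. (2025) obtain the same power of the logarithm for sigmoid networks, and degree $O(k^{3/2}/\varepsilon)$ for Lipschitz networks whose first layer has width $k$.

Related bounds come from quantum algorithms. Sun et al. (2026) estimate expectations nested $D$ times with $O(\varepsilon^{-1}\log^{3D+1}(1/\varepsilon))$ queries, and Raat et al. (2026) add layers of maxima. Their access model differs from ours. In view of the polynomial method (Beals et al., 2001), however, these results point to a width-independent order $\varepsilon^{-1}\log^{O(L)}(1/\varepsilon)$. In the other direction, Bernstein (1914) shows that a single ReLU needs order about $\beta/(2\varepsilon)$. We know of no earlier lower bound of larger order in $\varepsilon$ at fixed depth.

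In this paper we close the gap. Our contributions are the following.

- We show that the order required for ReLU networks of depth $L$ with unit kernel norms is asymptotic to
$$\frac{\beta}{2\varepsilon}\left(\frac{\log\log(1/\varepsilon)}{\pi}\right)^{L-1}.$$
The upper and lower bounds match, including the constant (Theorem 6).
- We show that order $O(\log(1/\varepsilon))$ suffices for tanh and sigmoid networks of any fixed depth, and we find the best constant (Theorem 7).
- We show that input-independent kernels also handle max pooling and layer normalization, with error $(\log\log n)^{O(1)}/n$ (Theorem 8). Li et al. (2021) assign input-dependent kernels to these layers.

The proofs combine two earlier ideas. The first is to grade a Hilbert space by polynomial degree, which Belovs (2023) used to turn dual polynomials into quantum adversary bounds. The second is the theorem of Aleksandrov and Peller (2011) that the operator modulus of continuity of $|t|$ on a bounded interval is of order $\delta\log\log(1/\delta)$. We show that this phenomenon of noncommuting matrices governs ordinary polynomial approximation of wide networks, from above and from below.

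Section 2 gives the definitions and the basic tools. Section 3 states the theorems and proves the upper bounds. Section 4 constructs networks that attain them.

**Notations:** Signals and kernels are written in bold. We put $t_+=\max(t,0)$, and $\operatorname{osc}u=\max u-\min u$. Matrices carry the operator norm. The degree of a polynomial is its total degree. Logarithms are natural unless a base is shown. In asymptotic statements, $n\to\infty$ with the depth fixed.

## 2. Volterra Convolutions and Their Dual Description

This section reduces the problem to polynomial approximation on a cube and introduces the seminorms that control the error.

### 2.1 Networks and Volterra Convolutions

A signal has entries $x(u,t)$, where $u$ runs over finitely many channels and $t\in\mathbb Z$. Nothing changes if $t$ is multi-dimensional. A convolutional layer with stride $s$ is
$$y(c,t)=b(c)+\sum_{u,\tau}h(c,u,\tau)\,x(u,st-\tau),$$
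where $\mathbf h$ has finite support. The norm of its kernel is
$$\|\mathbf h\|=\max_c\sum_{u,\tau}|h(c,u,\tau)|.$$
A network of *depth $L$* consists of $L+1$ such layers, with kernels $\mathbf h_0,\dots,\mathbf h_L$ and an entrywise activation between consecutive layers. Biases, strides, kernel sizes and numbers of channels are arbitrary.

An order-$n$ Volterra convolution with stride $s$ has absolutely summable kernels and output
$$\Big(\sum_{k=0}^n\mathbf H_k*\mathbf x^k\Big)(c,t)=\sum_{k=0}^n\ \sum_{u_1,\tau_1,\dots,u_k,\tau_k}H_k(c;u_1,\tau_1,\dots,u_k,\tau_k)\prod_{i=1}^k x(u_i,st-\tau_i).$$

**Definition 1.** For a network $f$, let
$$E_n(f)=\inf_{\mathbf H_0,\dots,\mathbf H_n}\ \sup_{\|\mathbf x\|_\infty\le1}\Big\|f(\mathbf x)-\sum_{k=0}^n\mathbf H_k*\mathbf x^k\Big\|_\infty,$$
where the stride is the overall stride of $f$. Let $\mathcal E_n(L)$ be the supremum of $E_n(f)$ over all ReLU networks of depth $L$ with $\|\mathbf h_l\|\le1$ for every $l$.

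ReLU is positively homogeneous. Hence for inputs bounded by $R$ and norms $\|\mathbf h_l\|\le W_l$, the corresponding supremum is $RW_0\cdots W_L\,\mathcal E_n(L)$. The kernels $\mathbf H_k$ must be allowed to depend on $n$, since $t_+$ is not the sum of a power series near zero.

Each output channel is a fixed continuous function $f_c$ of the $d$ samples in its receptive field. A polynomial of degree at most $n$ in these samples defines an order-$n$ Volterra convolution. Conversely, a Volterra convolution becomes such a polynomial when all other samples are set to zero. Therefore
$$E_n(f)=\max_c\ \min_{\deg p\le n}\ \max_{x\in[-1,1]^d}|f_c(x)-p(x)|.$$
From now on we consider one output at a time. We regard it, and all neurons feeding into it, as functions on $[-1,1]^d$.

### 2.2 Order Operator

We use the standard duality theorem for best uniform approximation (Rivlin and Shapiro, 1961).

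**Lemma 2.** *Let $f$ be a real continuous function on $[-1,1]^d$ with $E_n(f)>0$. There are a finite set $S\subset[-1,1]^d$, a strictly positive probability measure $\mu$ on $S$ and signs $\chi:S\to\{\pm1\}$ such that the functional*
$$\Gamma(u)=\sum_{a\in S}\mu(a)\chi(a)u(a)$$
*vanishes on all polynomials of degree at most $n$ and satisfies $\Gamma(f)=E_n(f)$.*

We call $(S,\mu,\chi)$ a *witness of order $n$*, and we always take $n\ge1$. Let $M_u$ be multiplication by $u$ on the complex Hilbert space $L^2(\mu)$. Then $\Gamma(u)=\langle M_u1,\chi\rangle$, and $1$ and $\chi$ are unit vectors.

**Definition 3 (Order operator).** For $0\le k\le n$, let $V_k\subset L^2(\mu)$ consist of the restrictions of polynomials of degree at most $k$. Put $V_{-1}=0$ and $V_{n+1}=L^2(\mu)$. Let $Q_k$ be the orthogonal projection onto $V_k\ominus V_{k-1}$. The order operator is
$$N=\sum_{k=0}^{n+1}kQ_k.$$

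Up to an affine change, this is an analogue on the solid cube of the matrix used by Belovs (2023). Since $\chi\perp V_n$, we have
$$N1=0,\qquad N\chi=(n+1)\chi.\tag{1}$$

For an operator $B$, write $\partial B=NB-BN$ and $B(y)=e^{yN}Be^{-yN}=\sum_{j\ge0}y^j\partial^jB/j!$. For a function $u$ on $S$ and $y>0$, define
$$[u]=\|\partial M_u\|,\qquad [u]_y=\tfrac12\|M_u(y)-M_u(-y)\|.$$
Both are seminorms that vanish on constants. A convolutional layer therefore increases them by at most the factor $\|\mathbf h\|$, however many neurons it combines.

### 2.3 Combination Properties

The following properties hold for every witness of order $n$. They are proved in Appendix A. Sup norms are taken over $S$.

The first three relate the seminorms to the error and to polynomials.

1. $|\Gamma(u)|\le [u]/(n+1)$ and $|\Gamma(u)|\le[u]_y/\sinh((n+1)y)$.
2. $[u]\le(n+1)\|u\|_\infty$ and $[uv]\le[u]\,\|v\|_\infty+\|u\|_\infty[v]$.
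3. If $\deg p\le m$, then $\|\partial^{j+1}M_p\|\le m\|\partial^jM_p\|$ for all $j\ge0$. In particular, each coordinate function satisfies $[x_i]\le1$ and $[x_i]_y\le\sinh y$.

The other three concern nonlinear functions of a real $u$. Here $\xi$ is real.

4. $[e^{i\xi u}]\le|\xi|[u]$ and $[e^{i\xi u}]_y\le\sinh(|\xi|[u]_y)$. If $u\ge0$ and $\xi\ge0$, then $[e^{-\xi u}]\le\xi[u]$.
5. $[\tanh u]\le[u]$. If $[u]_y<\pi/2$, then $[\tanh u]_y\le\tan [u]_y$.
6. Let $k\ge1$. If $u$ is a polynomial of degree at most $(n+1)/k$ with $[u]\le n+1$, then $|\Gamma(e^{i\xi u})|\le(|\xi|e^{1-|\xi|})^k$ for $|\xi|<1$.

We will also use the classical integral
$$\tanh t=\int_0^\infty\frac{\sin\xi t}{\sinh(\pi\xi/2)}\,d\xi,\qquad|\operatorname{Im}t|<\pi/2.\tag{2}$$

### 2.4 Bernstein's Constant

Bernstein (1914, 1938) proved that $\beta=\lim_n nE_n(|t|)$ exists, and that
$$\beta=\inf\Big\{\sup_{t\in\mathbb R}\big||t|-\varphi(t)\big| : \varphi\text{ is entire of exponential type at most }1\Big\}.\tag{3}$$
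See also Lubinsky (2007). Its value is $0.280169\ldots$ (Varga and Carpenter, 1987). Since $t_+=(t+|t|)/2$, the corresponding constant for ReLU is $\beta/2$. We need two consequences of (3), both proved in Appendix B.

**Lemma 4.** *For every $\varepsilon>0$ there are $\vartheta\in(0,1)$, a bounded measurable function $w$ and a function $\varphi\in C^2(\mathbb R)$ such that*
$$\sup_{t\in\mathbb R}|\varphi(t)-t_+|\le\frac\beta2+\varepsilon,\qquad\varphi''(t)=\int_{-\vartheta}^{\vartheta}w(\xi)e^{i\xi t}\,d\xi.$$

**Lemma 5.** *Let $0<a\le1$. Let $p_n$ be real polynomials of degree at most $n$, uniformly bounded on $[-1,1]$. Then*
$$\liminf_{n\to\infty}\ n\max_{|t|\le n^{a-1}}|p_n(t)-t_+|\ge\frac\beta2.$$

## 3. Approximation of Neural Networks by Volterra Convolutions

We now state the results. Put
$$\lambda_n=4+\frac1\pi\log\log(n+2).$$

**Theorem 6 (ReLU networks).** *For every $L\ge1$,*
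$$\lim_{n\to\infty}\frac{n\,\mathcal E_n(L)}{(\log\log n)^{L-1}}=\frac{\beta}{2\pi^{L-1}}.\tag{4}$$
*Moreover, $\mathcal E_n(L)\le\lambda_n^L/(n+1)$ for all $n,L\ge1$.*

Since $\mathcal E_n(L)$ is nonincreasing in $n$, inverting (4) gives the order announced in the introduction.

For tanh networks, fix $L\ge1$ and positive numbers $W_0,\dots,W_L$. Define
$$T_0(a)=W_0a,\qquad T_l(a)=W_l\tan T_{l-1}(a).$$
Let $a_{L-1}=\pi/(2W_{L-1})$ and $a_{l-1}=\arctan(a_l)/W_{l-1}$, and put $a_*=a_0$. Then $T_0,\dots,T_{L-1}$ increase on $[0,a_*]$. We have $T_{L-1}(a_*)=\pi/2$ and $T_l(a_*)<\pi/2$ for $l<L-1$.

**Theorem 7 (Tanh networks).** *Let $f$ be a tanh network of depth $L$ with $\|\mathbf h_l\|\le W_l$. If $n\ge1$ and $0<\sinh y<a_*$, then*
$$E_n(f)\le\frac{T_L(\sinh y)}{\sinh((n+1)y)}.\tag{5}$$
*With the supremum taken over all such networks,*
$$\lim_{n\to\infty}\Big(\sup_fE_n(f)\Big)^{1/n}=\frac1{a_*+\sqrt{1+a_*^2}}.\tag{6}$$

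The sigmoid equals $(1+\tanh(t/2))/2$. So Theorem 7 holds for sigmoid networks with the norms replaced by $W_0/2,\ W_1/4,\dots,W_{L-1}/4,\ W_L/2$.

**Theorem 8 (General structures).** *Let $f$ be a feed-forward network built from convolutions, sums and concatenations of branches of equal stride, ReLU, tanh and sigmoid activations, max pooling, and layer normalization over channels. Give weight $1$ to a ReLU layer, weight $\lceil\log_2k\rceil$ to max pooling over $k$ entries, and weight $0$ to the other layers. Let $D$ be the largest total weight of a path from input to output. Then*
$$E_n(f)\le C\lambda_n^D/(n+1)\qquad(n\ge1).$$
*The constant $C$ depends only on the layout of the layers, the kernel norms, the max pooling windows, and the normalization constants $\eta$ and $R$ of Section 3.1.2.*

The upper bounds are proved in two steps. We first estimate the effect of each small structure on the seminorms, and then combine the layers. The lower bounds in (4) and (6) are proved in Section 4.

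We may assume $E_n(f)>0$, and we fix a witness of order $n$ for $f$. For real $u$, define the *gain*
$$G(u)=\max\big\{[u],\ \tfrac12\operatorname{osc}_Su\big\}.$$
This is a seminorm that vanishes on constants, and $G(x_i)\le1$ by Property 3.

### 3.1 Estimates for Small Structures

#### 3.1.1 ReLU Activation

The proof of the next lemma follows the Schur multiplier method of Aleksandrov and Peller (2011). We need the leading constant $1/\pi$, which is the constant of triangular truncation (Angelos et al., 1992).

**Lemma 9.** *For every real $u$, we have $G(u_+)\le\lambda_nG(u)$.*

*Proof.* The oscillation does not increase, so it suffices to bound $[u_+]$. The claim is trivial unless $u$ takes both signs on $S$. In that case normalize $G(u)=1$, so that $\|u\|_\infty\le2$.

Let $\delta=(n+1)^{-2}$. Let $\sigma_a\in\{\pm1\}$ be the sign of $u(a)$, with $\sigma_a=1$ at zeros. Put
$$v(a)=\sigma_a\max(|u(a)|,\delta)=\sigma_ae^{r_a}.$$
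The numbers $r_a$ lie in an interval of length $J=\log(2(n+1)^2)$. Both $u-v$ and $u_+-v_+$ are bounded by $\delta$. By Property 2,
$$[v]\le1+\frac1{n+1},\qquad[u_+]\le[v_+]+\frac1{n+1}.\tag{7}$$

In the orthonormal basis of normalized point masses, $\partial M_v$ has entries $N_{ab}(v(b)-v(a))$. Checking the four sign patterns shows that $\partial M_{v_+}$ is the entrywise product of $\partial M_v$ with
$$\Phi_{ab}=\frac{v_+(a)+v_+(b)}{|v(a)|+|v(b)|}=\frac12+\frac{\sigma_a+\sigma_b}4+\frac{\sigma_a-\sigma_b}2\cdot\frac12\tanh\frac{r_a-r_b}2.\tag{8}$$

Let $\|\cdot\|_{\mathrm m}$ be the norm of entrywise multiplication, acting on matrices with the operator norm. It is submultiplicative under entrywise products. Also $\|(g_ah_b)\|_{\mathrm m}\le\|g\|_\infty\|h\|_\infty$, because such a multiplier acts by two diagonal matrices. It follows that, for $\omega>0$,
$$\|(\sin\omega(r_a-r_b))\|_{\mathrm m}\le\min(1,\omega J).$$
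For the first bound, write the sine in terms of exponentials. For the second, shift the $r_a$ into $[-J/2,J/2]$ and use the subtraction formula.

By (2), $\frac12\tanh\frac r2=\int_0^\infty\frac{\sin\omega r}{\sinh\pi\omega}\,d\omega$. Splitting the integral at $1/J$ gives
$$\Big\|\Big(\tfrac12\tanh\tfrac{r_a-r_b}2\Big)\Big\|_{\mathrm m}\le\frac1\pi+\frac1\pi\log\coth\frac\pi{2J}.$$
We have $\coth(\pi/(2J))\le1+2J/\pi\le e\log(n+2)$. Hence (8) yields
$$\|\Phi\|_{\mathrm m}\le1+\frac2\pi+\frac1\pi\log\log(n+2)\le\lambda_n-2.$$
Finally, by (7) and the inequality $\lambda_n-1\le2(n+1)$,
$$[u_+]\le\lambda_n-2+\frac{\lambda_n-1}{n+1}\le\lambda_n.\qquad\blacksquare$$

#### 3.1.2 Other Structures

Suppose that all inputs of a layer have gain at most $\Lambda$.

*Linear layers:* The outputs of a convolution have gain at most $\|\mathbf h\|\Lambda$. This covers average pooling, fully connected layers and batch normalization with fixed statistics.

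*Residual connection and inception:* The gain of a sum of branches is at most the sum of their gains. Concatenation changes no gain.

*Smooth activations:* By Property 5, the output gain is at most $\Lambda$ for tanh and $\Lambda/4$ for the sigmoid.

*Max pooling:* We have $\max(u,v)=v+(u-v)_+$, and by Lemma 9 its gain is at most $(1+2\lambda_n)\Lambda\le3\lambda_n\Lambda$. A binary tree of comparisons shows that a maximum of $k$ inputs has gain at most $(3\lambda_n)^{\lceil\log_2k\rceil}\Lambda$.

*Layer normalization:* Let $v_j$ be the $j$-th input minus the mean over channels, and let $q$ be the mean of the $v_j^2$. The output is $v_j(\eta+q)^{-1/2}$, where $\eta>0$ is the stabilizing constant. Let $R$ bound all $|v_j|$ on the input cube.

The product rule in Property 2 also holds for the oscillation. So $G(v_j)\le2\Lambda$ and $G(q)\le4R\Lambda$. Property 4 and the formula
$$(\eta+q)^{-1/2}=\pi^{-1/2}\int_0^\infty\xi^{-1/2}e^{-\xi\eta}e^{-\xi q}\,d\xi$$
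give $G((\eta+q)^{-1/2})\le\frac12\eta^{-3/2}G(q)$. The output therefore has gain at most $2(\eta^{-1/2}+R^2\eta^{-3/2})\Lambda$.

### 3.2 Estimates for Layer Combination

#### 3.2.1 Multiple Channels and Layers

The same witness serves for every neuron, so the estimates above can be applied layer after layer.

In a ReLU network with unit kernel norms, every output $g$ of the layer with kernel $\mathbf h_l$ satisfies
$$[g]\le G(g)\le\lambda_n^l.\tag{9}$$
By Property 1, $E_n(f)=\Gamma(f)\le\lambda_n^L/(n+1)$. This is the last assertion of Theorem 6.

For a general layout, the same induction with the rules of Section 3.1.2 gives $G(f)\le C\lambda_n^D$. Property 1 then proves Theorem 8.

In a tanh network, Properties 3 and 5 give $[g]_y\le T_l(\sinh y)$ for the outputs $g$ of the layer with kernel $\mathbf h_l$. Property 5 applies at each step because $\sinh y<a_*$. Property 1 now gives (5). Taking $n$-th roots, and then letting $\sinh y\uparrow a_*$, proves the upper bound in (6).

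#### 3.2.2 The Last Activation

The bound (9) loses a factor $\lambda_n$ at every ReLU layer. At the last layer this factor can be replaced by $\beta/2+o(1)$. The reason is that its input is close to a polynomial of much lower degree than $n$.

**Lemma 10.** *For every $\varepsilon>0$ there is an integer $k\ge2$ such that, for every witness of any order $n$ and every real polynomial $p$ of degree at most $(n+1)/k$,*
$$|\Gamma(p_+)|\le\Big(\frac\beta2+2\varepsilon\Big)\frac{[p]}{n+1}.$$

*Proof.* Take $\varphi$, $w$ and $\vartheta$ from Lemma 4. Integrating twice gives
$$\varphi(t)=\varphi(0)+\varphi'(0)t+\int_{-\vartheta}^{\vartheta}w(\xi)\,\frac{1+i\xi t-e^{i\xi t}}{\xi^2}\,d\xi.$$
Let $\Lambda>[p]$ and $u=(n+1)p/\Lambda$. Since $\deg u\le n$, we have $\Gamma(1)=\Gamma(u)=0$. By Property 6,
$$|\Gamma(\varphi(u))|\le\|w\|_\infty\int_{-\vartheta}^{\vartheta}\frac{(|\xi|e^{1-|\xi|})^k}{\xi^2}\,d\xi\le2e^2\|w\|_\infty(\vartheta e^{1-\vartheta})^{k-2}.$$
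As $\vartheta e^{1-\vartheta}<1$, this is at most $\varepsilon$ for some $k$ depending only on $\varepsilon$. The functional $\Gamma$ has norm one, so $|\Gamma(u_+)|\le\beta/2+2\varepsilon$. Multiply by $\Lambda/(n+1)$ and let $\Lambda\downarrow[p]$. ∎

*Proof of the upper bound in (4).* We prove by induction on $L\ge1$ that
$$\mathcal E_n(L)\le\Big(\frac\beta2+o(1)\Big)\frac{\lambda_n^{L-1}}n.\tag{10}$$
Fix $\varepsilon>0$ and take $k$ from Lemma 10. For large $n$, put $m=\lfloor(n+1)/k\rfloor$ and $\delta_n=\mathcal E_m(L-1)$. If $L=1$, then $\delta_n=0$. If $L\ge2$, the induction hypothesis gives $\delta_n=O(\lambda_n^{L-2}/n)$. In both cases $\delta_n=o(\lambda_n^{L-1}/n)$.

An output of a depth-$L$ network has the form
$$f=b+\sum_jc_j(g_j)_+,\qquad\sum_j|c_j|\le1,$$
where the $g_j$ are outputs of a network of depth $L-1$. Choose polynomials $p_j$ of degree at most $m$ with $\|g_j-p_j\|_\infty\le\delta_n$. For the witness of $f$, estimate (9) and Property 2 give
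$$[p_j]\le\lambda_n^{L-1}+(n+1)\delta_n.$$
By Lemma 10,
$$E_n(f)=\Gamma(f)\le\delta_n+\max_j|\Gamma((p_j)_+)|\le\delta_n+\Big(\frac\beta2+2\varepsilon\Big)\Big(\frac{\lambda_n^{L-1}}{n+1}+\delta_n\Big).$$
The right side does not depend on $f$. Since $\varepsilon$ is arbitrary, (10) follows. It gives the upper bound in (4) because $\lambda_n\sim\pi^{-1}\log\log n$. ∎

**Remark 11.** The shape of the input set matters only in the first layer. For an affine function $g$, Property 3 gives $[g]\le\frac12\operatorname{osc}g$ and $[g]_y\le\frac12(\operatorname{osc}g)\sinh y$. So the upper bounds hold for polynomial approximation on any compact set, with $\|\mathbf h_0\|$ replaced by half the largest oscillation of a first-layer neuron. This includes the Euclidean balls used by Goel et al. (2017) and Chandrasekaran et al. (2025).

## 4. Constructing the Hardest Networks

We now prove the lower bounds. For ReLU we use a network with one channel, in which activations alternate with average pooling. As in the symmetrization method of Minsky and Papert (1969), we average an approximating polynomial over random inputs to obtain a polynomial in one variable.

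**Definition 12.** A family $(\mu_t)_{t\in[-1,1]}$ of finitely supported probability measures on $[-1,1]^d$ is *admissible* if, for every polynomial $P$, the function $t\mapsto\int P\,d\mu_t$ is a polynomial of degree at most $\deg P$.

The point masses at $t$ form an admissible family on $[-1,1]$. Products of admissible families are admissible, as one checks on monomials. If $(\mu_t)$ is admissible and $(\nu_t)$ is admissible on $[-1,1]$, then so is the mixture $\int\mu_s\,d\nu_t(s)$.

### 4.1 ReLU–Pooling Structure

We construct an admissible family under which the mean of ReLU changes much faster than its Lipschitz constant suggests. It consists of spectral measures of a matrix pencil. The pencil is a version of the classical examples showing that $|t|$ is not operator Lipschitz (Kato, 1973; Davies, 1988; Aleksandrov and Peller, 2011).

**Lemma 13.** *Let $J\ge2$ be an integer, let $0<\alpha<1$, and put*
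$$K_J=\frac1\pi\sum_{r=1}^{J-1}\Big(1-\frac rJ\Big)\frac{\tanh(r/2)}r=\frac1\pi\log J+O(1).$$
*There are an admissible family $(\nu_t)$ on $[-1,1]$ and a constant $c\ge0$ such that $\nu_t$ is supported in $\{|s|\le\alpha+|t|\}$ and*
$$\Big|\int s_+\,d\nu_t(s)-c-(1-\alpha)K_Jt\Big|\le\frac{4e^{3J}t^2}\alpha\qquad\text{for }|t|\le\tfrac12\alpha e^{-J}.\tag{11}$$

*Proof.* Let $A_0=\operatorname{diag}(e^{-1},\dots,e^{-J})$. Let $H$ be the $J\times J$ matrix with zero diagonal and $H_{jk}=1/(\pi(k-j))$ for $j\ne k$. Hilbert's inequality gives $\|H\|\le1$. Put
$$A=\begin{pmatrix}A_0&0\\0&-A_0\end{pmatrix},\qquad B=\begin{pmatrix}0&H\\H^{\mathsf T}&0\end{pmatrix},\qquad\psi=\frac{(1,\dots,1)^{\mathsf T}}{\sqrt{2J}}.$$
Let $\nu_t$ be the spectral measure of the symmetric matrix $C_t=\alpha A+(1-\alpha)tB$ at $\psi$. That is,
$$\int g\,d\nu_t=\langle g(C_t)\psi,\psi\rangle.$$
We have $\|C_t\|\le\alpha+(1-\alpha)|t|\le1$, which gives the claims about the support. The $k$-th moment $\langle C_t^k\psi,\psi\rangle$ has degree at most $k$ in $t$. So the family is admissible.

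Put $h(\theta)=\langle(A+\theta B)_+\psi,\psi\rangle$ and $\gamma=e^{-J}$. For real $|\theta|\le\gamma/2$, the eigenvalues of $A+\theta B$ have modulus between $\gamma/2$ and $1$. The circle $|z-1|=1$ encloses exactly the positive ones. With $R_\theta=(z-A-\theta B)^{-1}$, we get
$$h(\theta)=\frac1{2\pi i}\oint z\,\langle R_\theta\psi,\psi\rangle\,dz.$$
On the circle, $|z|\le2$, $\|R_0\|\le1/\gamma$ and $\|R_\theta\|\le2/\gamma$. The identity
$$R_\theta=R_0+\theta R_0BR_0+\theta^2R_0BR_0BR_\theta$$
therefore gives
$$|h(\theta)-h(0)-h'(0)\theta|\le4\theta^2/\gamma^3.$$
We compute the linear term by residues, and then pair $(j,k)$ with $(k,j)$:
$$h'(0)=\frac1J\sum_{j\ne k}\frac{e^{-j}}{e^{-j}+e^{-k}}H_{jk}=\frac1J\sum_{j<k}\frac{\tanh((k-j)/2)}{\pi(k-j)}=K_J.$$
Finally, $\int s_+\,d\nu_t=\alpha\,h((1-\alpha)t/\alpha)$. This gives (11) with $c=\alpha h(0)\ge0$. ∎

### 4.2 Stacking the Structure

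Define functions $F_l$ of $n^{3(l-1)}$ variables by
$$F_1(x)=x_+,\qquad F_{l+1}\big(x^{(1)},\dots,x^{(n^3)}\big)=\Big(\frac1{n^3}\sum_{j=1}^{n^3}F_l(x^{(j)})-b_l\Big)_+,$$
where the $x^{(j)}$ are disjoint blocks of variables and $b_l\ge0$. Then $0\le F_l\le1$ on the cube.

The function $F_L$ is the output of a one-channel ReLU network of depth $L$. Its first and last layers are identities, and the others are average poolings with window and stride $n^3$ and bias $-b_l$. All its kernels have norm one.

Each pooling layer will multiply the slope by about $K_J$, at the price of a shorter interval of validity. Put $r_l=n^{-1+3^{-l}}$.

**Lemma 14.** *Fix $L$. For large $n$, there are biases $b_1,\dots,b_{L-1}\ge0$ and admissible families $(\mu^l_t)$, $1\le l\le L$, such that*
$$\int|F_l-\Lambda_lt_+|\,d\mu_t^l\le e_l\qquad\text{for }|t|\le r_l,$$
*where $\Lambda_l=(1+o(1))(\pi^{-1}\log\log n)^{l-1}$ and $e_l=o(1/n)$.*

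*Proof.* Let $J=\lfloor\log n/\log\log n\rfloor$. Then $e^J=n^{o(1)}$ and $K_J\sim\pi^{-1}\log\log n$. For $l=1$, take the point mass at $t$, with $\Lambda_1=1$ and $e_1=0$.

Suppose the claim holds for $l$. Apply Lemma 13 with $\alpha=r_l/2$, and put
$$\bar\mu_t=\int\mu_s^l\,d\nu_t(s),\qquad\mu_t^{l+1}=\bar\mu_t^{\otimes n^3},\qquad b_l=\Lambda_lc,\qquad\Lambda_{l+1}=(1-\alpha)K_J\Lambda_l.$$
The new family is admissible. Since $\alpha\to0$, the slope $\Lambda_{l+1}$ has the stated size.

Let $|t|\le r_{l+1}$. The ratio $r_{l+1}/r_l$ is a fixed negative power of $n$, so $|t|\le\frac12\alpha e^{-J}$ for large $n$. In particular, $\nu_t$ is supported in $[-r_l,r_l]$. The induction hypothesis and (11) give
$$\Big|\int F_l\,d\bar\mu_t-b_l-\Lambda_{l+1}t\Big|\le e_l+8\Lambda_le^{3J}\frac{r_{l+1}^2}{r_l}=e_l+8\Lambda_le^{3J}n^{-1-3^{-l-1}}.$$

Under $\mu_t^{l+1}$, the values $F_l(x^{(j)})$ are independent and lie in $[0,1]$. Their average therefore differs from its mean by at most $n^{-3/2}$ in $L^1$. Since ReLU is $1$-Lipschitz, the claim holds for $l+1$ with
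$$e_{l+1}=e_l+8\Lambda_le^{3J}n^{-1-3^{-l-1}}+n^{-3/2}=o(1/n).\qquad\blacksquare$$

*Proof of the lower bound in (4).* Let $P$ be a best approximation to $F_L$ of degree at most $n$. Then $|P|\le2$ on the cube. By admissibility,
$$p_n(t)=\Lambda_L^{-1}\int P\,d\mu_t^L$$
is a polynomial of degree at most $n$. For large $n$ we have $\Lambda_L\ge1$, so $|p_n|\le2$ on $[-1,1]$. By Lemma 14,
$$|p_n(t)-t_+|\le\frac{E_n(F_L)+e_L}{\Lambda_L}\qquad\text{for }|t|\le r_L.$$
Lemma 5 with $a=3^{-L}$ now gives
$$\mathcal E_n(L)\ge E_n(F_L)\ge\Big(\frac\beta2-o(1)\Big)\frac{\Lambda_L}n.$$
This completes the proof of Theorem 6. ∎

### 4.3 Tanh Chain

For tanh networks, one neuron per layer already attains the worst ratio.

*Proof of the lower bound in (6).* Let $g_0(x)=W_0x$ and $g_l=W_l\tanh g_{l-1}$, and take $f=g_L$. Put $\rho=a_*+\sqrt{1+a_*^2}$.

We have $|\operatorname{Im}\tanh z|\le\tan|\operatorname{Im}z|$ for $|\operatorname{Im}z|<\pi/2$. Hence $g_{L-1}$ is analytic in a strip slightly wider than $|\operatorname{Im}z|\le a_*$. In that strip it satisfies
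$$|\operatorname{Im}g_{L-1}(z)|\le T_{L-1}(|\operatorname{Im}z|),\qquad g_{L-1}(ia)=iT_{L-1}(a)\quad(a\text{ real}).$$
So $f$ is meromorphic in the strip. Its only poles in the closed ellipse with foci $\pm1$ and semi-minor axis $a_*$ are $\pm ia_*$. They are simple, because $T_{L-1}'(a_*)>0$.

Since $f$ is odd, there is $c\ne0$ such that $f(x)-cx/(x^2+a_*^2)$ is analytic in a larger ellipse. The Chebyshev coefficients of this difference are $o(\rho^{-k})$. For odd $k$, the $k$-th Chebyshev coefficient of $x/(x^2+a_*^2)$ has modulus $2\rho^{-k}/\sqrt{1+a_*^2}$.

Every Chebyshev coefficient of $f$ with index above $n$ has modulus at most $2E_n(f)$. Taking the odd index in $\{n+1,n+2\}$ gives $E_n(f)\ge c'\rho^{-n}$ for some $c'>0$ and all large $n$. This completes the proof of Theorem 7. ∎

## 5. Discussion

Composing Volterra convolutions multiplies their orders, but the best approximation of a network behaves much better. For ReLU networks with unit kernel norms, each additional layer asymptotically multiplies the required order by $\pi^{-1}\log\log(1/\varepsilon)$. For tanh and sigmoid networks, depth changes only the constant in front of $\log(1/\varepsilon)$.

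The results have several limits. Formula (4) describes the worst case at fixed depth, and the networks that attain it grow with $n$. Since $\log\log n$ grows very slowly, (4) is not a numerical prediction at practical orders. The upper bounds come from duality, so they provide neither an efficient algorithm for the kernels nor the coefficient bounds used in kernel learning. We do not claim that the exponent $D$ in Theorem 8 is optimal.

It remains to compute near-optimal kernels efficiently, to find the sharp cost of max pooling, and to determine the order when the depth grows with the accuracy.

## Appendix A. Proof for Combination Properties

**Property 1.** By (1),
$$\langle(\partial M_u)1,\chi\rangle=(n+1)\Gamma(u),\qquad\langle M_u(\pm y)1,\chi\rangle=e^{\pm(n+1)y}\,\Gamma(u).\tag{12}$$
Both inequalities follow because $1$ and $\chi$ are unit vectors.

**Property 2.** Replacing $N$ by $N-\frac{n+1}2I$ does not change $\partial$, and this operator has norm at most $\frac{n+1}2$. This gives the first inequality. The second is the Leibniz rule for $\partial$.

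**Property 3.** We may take $m$ to be an integer. If $k+m<j\le n+1$, then $M_pV_k\subset V_{k+m}$, so $Q_jM_pQ_k=0$. Taking adjoints shows that $Q_jM_pQ_k=0$ whenever $|j-k|>m$. The map $\partial$ preserves this band structure.

Let $B$ have this band structure, and let $v,w$ be unit vectors. Then $t\mapsto\langle B(it)v,w\rangle$ is a trigonometric polynomial of degree at most $m$, bounded by $\|B\|$. Bernstein's inequality for its derivative at zero gives $\|\partial B\|\le m\|B\|$.

In particular, $\|\partial^jM_{x_i}\|\le1$ for all $j$. Summing the odd terms of the series for $M_{x_i}(y)$ gives $[x_i]_y\le\sinh y$.

**Property 4.** The bounds for $[\,\cdot\,]$ follow from Duhamel's formula
$$\partial e^Z=\int_0^1e^{\theta Z}(\partial Z)e^{(1-\theta)Z}\,d\theta,$$
with $Z=i\xi M_u$ or $Z=-\xi M_u$. In both cases the exponentials are contractions.

For Hermitian $U$ and arbitrary $X$, the Dyson series writes $e^{iU+X}$ as a sum of terms homogeneous in $X$. The term of degree $j$ has norm at most $\|X\|^j/j!$. Therefore
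$$\|e^{iU+X}\|\le e^{\|X\|},\qquad\|e^{iU+X}-e^{iU-X}\|\le2\sinh\|X\|.\tag{13}$$
For real $u$ we have $M_u(-y)=M_u(y)^*$. So $M_u(\pm y)=U\pm iV$, with $U,V$ Hermitian and $\|V\|=[u]_y$. By (13),
$$[e^{i\xi u}]_y=\tfrac12\|e^{i\xi U-\xi V}-e^{i\xi U+\xi V}\|\le\sinh(|\xi|[u]_y).$$

**Property 5.** By Property 4, $[\sin\xi u]\le\xi[u]$ and $[\sin\xi u]_y\le\sinh(\xi[u]_y)$ for $\xi>0$. Insert these bounds in (2). It remains to note that
$$\int_0^\infty\frac{\xi\,d\xi}{\sinh(\pi\xi/2)}=1,\qquad\int_0^\infty\frac{\sinh\xi a}{\sinh(\pi\xi/2)}\,d\xi=\tan a\quad(0\le a<\pi/2).$$
The first identity is the derivative of (2) at zero, and the second is (2) at $t=ia$.

**Property 6.** Put $m=(n+1)/k$. By Property 3, $\|\partial^jM_u\|\le(n+1)m^{j-1}=km^j$ for $j\ge1$. Hence, for $y>0$,
$$\|M_u(y)-M_u\|\le k(e^{my}-1).$$
We use conjugation by $e^{yN}$ as in the argument of Combes and Thomas (1973). By (12) and (13),
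$$e^{kmy}\,|\Gamma(e^{i\xi u})|\le\|e^{i\xi M_u(y)}\|\le\exp\big(k|\xi|(e^{my}-1)\big).$$
For $0<|\xi|<1$, choose $y$ with $e^{my}=1/|\xi|$. For $\xi=0$ the claim is $\Gamma(1)=0$. ∎

## Appendix B. Proof for the Lemmas on Bernstein's Constant

*Proof of Lemma 4.* Let $\eta>0$. By (3), there is an entire function $\varphi_1$ of type at most one with $|\varphi_1(t)-t_+|\le\beta/2+\eta$ on $\mathbb R$.

Take a nonzero, nonnegative, even smooth function supported in $[-\frac12,\frac12]$. Let $\zeta$ be the square of its Fourier transform, normalized to have integral one. Then $\zeta$ is an even Schwartz function with $0\le\zeta\le\zeta(0)$, and its Fourier transform is supported in $[-1,1]$.

Let $\varphi_0$ be the convolution of $t_+$ with $\zeta$. Since $\varphi_0''=\zeta$, it is entire of type at most one. On the real line,
$$\varphi_0(t)-t_+=\int_{|t|}^\infty(s-|t|)\,\zeta(s)\,ds,$$
which is bounded and tends to zero at infinity.

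For $0<\delta\le\eta$, put $\theta(t)=\zeta(\delta t)/\zeta(0)$ and $\varphi_2=\varphi_0+\theta\,(\varphi_1-\varphi_0)$. If $\delta$ is small, then on $\mathbb R$,
$$|\varphi_2-t_+|\le\theta\,|\varphi_1-t_+|+(1-\theta)|\varphi_0-t_+|\le\frac\beta2+2\eta.$$
The function $\theta\,(\varphi_1-\varphi_0)$ is bounded and integrable on $\mathbb R$, and it is entire of type at most $1+\eta$. By the Paley–Wiener theorem, it is the Fourier integral of a bounded function supported in $[-1-\eta,1+\eta]$. The same is then true of $\varphi_2''$.

Finally, take
$$\varphi(t)=(1+2\eta)\,\varphi_2\Big(\frac t{1+2\eta}\Big),\qquad\vartheta=\frac{1+\eta}{1+2\eta}.$$
The error is at most $(1+2\eta)(\beta/2+2\eta)$, which is below $\beta/2+\varepsilon$ for small $\eta$. ∎

*Proof of Lemma 5.* We use Bernstein's rescaling argument. Let $|p_n|\le C_0$ on $[-1,1]$. Suppose that along a subsequence
$$n\max_{|t|\le n^{a-1}}|p_n(t)-t_+|\le c<\infty.$$
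We must show that $c\ge\beta/2$.

Put $q_n(z)=n\,p_n(\sin(z/n))$. This is a trigonometric polynomial of degree at most $n$ in $z/n$, so $|q_n(z)|\le C_0ne^{|\operatorname{Im}z|}$. For real $z$ with $|z|\le n^a$,
$$\big|q_n(z)-(n\sin(z/n))_+\big|\le c,\tag{14}$$
and hence $|q_n(z)|\le|z|+c$. For the remaining real $z$, we have $|q_n(z)|\le C_0n\le C_0|z|^{1/a}$. With $k=\lceil1/a\rceil$, it follows that $|q_n(z)|\le C|z+i|^k$ on $\mathbb R$, where $C$ does not depend on $n$.

The function $e^{iz}q_n(z)/(z+i)^k$ is bounded and analytic in the upper half-plane. By the Phragmén–Lindelöf principle it is bounded there by $C$. Since $q_n$ is real on $\mathbb R$, reflection gives
$$|q_n(z)|\le C(1+|z|)^ke^{|\operatorname{Im}z|}\qquad(z\in\mathbb C).$$
By Montel's theorem, a subsequence converges to an entire function $q$ of type at most one. By (14), $|q(t)-t_+|\le c$ on $\mathbb R$. Then $2q(t)-t$ approximates $|t|$ within $2c$, and (3) gives $2c\ge\beta$. ∎
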